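\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{observation}{Observation}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}

\begin{document}
\begin{frontmatter}

\title{Greedy Subspace Learning by Residual Correlation: Sharp Worst-Case Bounds for Oversampled Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Greedy feature selection methods often choose the feature that is most correlated with the current residual. The GLPSL algorithm of Zhou et al.\ measures this correlation in the $\ell_1$-norm, in preference to the $\ell_2$-norm. We determine the worst case of both choices, including the leading constants, with no assumption on the data matrix. Suppose that $\kappa$ of $d$ features are selected, that the squared error is compared with that of rank-$K$ PCA, and that $K\ln d\ll\kappa\ll d$. The worst-case ratio of the $\ell_1$ rule is then asymptotic to $\max\{1,K^2d/\kappa^2\}$. That of the $\ell_2$ rule is asymptotic to an explicit function of $\theta=\kappa/\sqrt{Kd}$, equal to $1/\sin^2\theta$ for $\theta\le\pi/4$. No monotone symmetric correlation score has an asymptotically smaller ratio than $\max\{1,Kd/\kappa^2\}$, and a damped $\ell_2$ score attains this value. For $K\ll\sqrt d$, the numbers of features with which the three rules always match PCA are asymptotic to $K\sqrt d$, $(\frac12+\frac\pi4)\sqrt{Kd}$ and $\sqrt{Kd}$; the last is optimal among all selection methods. The upper bounds concern the correlation scores alone. For $K\ge2$, the $\ell_1$ lower bound also holds for the complete GLPSL algorithm, with normalized features and its locality term.
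\end{abstract}

\end{frontmatter}

\section{Introduction}
High-dimensional data are usually reduced before they are clustered or classified. Principal component analysis (PCA) gives the best linear reconstruction of a prescribed dimension, but its directions mix all the features. Feature selection keeps original features and may have to keep more of them to reach the same accuracy. How many more depends on the selection method.

Zhou, Xu, Cheng, Fang and Pedrycz \cite{zhou} formulate unsupervised feature selection as a combinatorial subspace learning problem and propose for it a greedy algorithm, GLPSL. Their derivation leads to the $\ell_2$-norm of the correlations between a candidate feature and the residual. They replace it by the $\ell_1$-norm, which they find to work better, and add a locality score. They give no error bound for this algorithm, and they report that it does poorly on some datasets. We ask what such an algorithm can guarantee, and how much could be gained by changing its correlation score.

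We select $\kappa$ of $d$ features and compare the squared error with that of rank-$K$ PCA. Our contributions are the following. The first two assume $K\ln d=o(\kappa)$ and $\kappa=o(d)$.
\begin{enumerate}
\item We find the worst-case error ratios of the $\ell_1$ and $\ell_2$ rules up to a factor $1+o(1)$. The $\ell_1$ rule is worse by a factor asymptotic to $K$ when $\kappa=o(\sqrt{Kd})$. For $K\ge2$, the $\ell_1$ lower bound holds for GLPSL itself, even against the best set of $K$ features.
\item We show that every monotone symmetric score has ratio at least $(1-o(1))\max\{1,Kd/\kappa^2\}$. Damping the correlation of a feature with its own residual in the $\ell_2$ score attains this bound at no extra cost.
\item For $K=o(\sqrt d)$, we find how many features each of the three rules needs in order to match PCA on every dataset. For fixed $K$ and large $d$, the $\ell_1$ rule needs fewer than the $\ell_2$ rule exactly when $K=1$. The damped rule is asymptotically optimal among all selection methods. For $K\ge\sqrt d$, the $\ell_1$ rule needs a constant fraction of all the features.
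\end{enumerate}

\subsubsection*{Organization and notation}
Section \ref{sec:related} discusses earlier work. Section \ref{sec:frame} defines the rules and states the main theorems. Section \ref{sec:upper} proves the upper bounds, Section \ref{sec:lower} presents the matching datasets, and Section \ref{sec:concl} concludes. The longer constructions are verified in the appendices. Table \ref{tab:not} collects the notation.

\begin{table}[htbp]
\centering
\caption{Notation}\label{tab:not}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$X\in\mathbb R^{n\times d}$ & Data matrix with $n$ samples and feature columns $x_1,\dots,x_d$\\
$\kappa$ & Number of features selected\\
$K$ & Dimension of the benchmark subspace\\
$\tau_K(X)$ & Squared Frobenius error of the best rank-$K$ approximation\\
$\opt_K(X)$ & Squared Frobenius error of the best $K$ features\\
$\|A\|_{1\to1}$ & Largest $\ell_1$-norm of a column of $A$\\
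$f\sim g$ & $f/g\to1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Studies}\label{sec:related}
\subsubsection*{Simultaneous orthogonal matching pursuit}
Without its locality term, GLPSL is the simultaneous orthogonal matching pursuit of Tropp, Gilbert and Strauss \cite{tgs}, with the data serving as their own dictionary. Guarantees for that method, such as those in \cite{tgs,determe}, rest on coherence or restricted isometry conditions. Fu et al.\ \cite{fu} study the self-dictionary version under a pure-pixel model. These assumptions do not cover arbitrary feature matrices. We know of no earlier determination of the worst-case ratio for either the $\ell_1$ or the $\ell_2$ rule.

\subsubsection*{Greedy column selection}
Pivoted QR \cite{bg} selects the longest residual column. DeVore, Petrova and Wojtaszczyk \cite{dpw}, and recently Gilles \cite{gilles}, bound the longest remaining column by writing a product of pivots as a determinant. Our Lemma \ref{lem:exc} adapts their idea, applying it to a rescaled subset of the steps.

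A different greedy method selects the column that reduces the error most \cite{farahat}. Its analyses involve the conditioning of an optimal subset \cite{alt} or a comparison with determinantal sampling \cite{fl}. This method divides by the squared length of the residual column, so it lies outside the monotone class studied here.

\subsubsection*{Optimal and randomized column selection}
For $\kappa\ge K$, some $\kappa$ columns always have error at most $\frac{\kappa+1}{\kappa+1-K}\tau_K$ \cite{gs}. Randomly pivoted Cholesky also has guarantees that do not grow with $d$ \cite{cetw,epperly}. Our lower bounds therefore measure a limitation of correlation scores, not of feature selection.

The standard lower bounds for all methods use columns that share a direction and carry orthogonal noise \cite{dv,bdm,gs}, and similar columns mislead the greedy method in \cite{alt}. We borrow this building block. The new part is the choice of directions and noise levels that forces a given score along its worst trajectory.

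\section{The Framework of Residual-Correlation Rules}\label{sec:frame}
\subsection{Problem Formulation}
For a set $\mathcal I$ of features, let
\[
\err(X,\mathcal I)=\min_H\|X-X_{\mathcal I}H\|_F^2,\qquad
\opt_K(X)=\min_{|\mathcal I|\le K}\err(X,\mathcal I)\ \ge\ \tau_K(X).
\]
Let $R$ be the residual of $X$ after projection onto the span of $X_{\mathcal I}$, and put $G=X^\top R=R^\top R$. Column $j$ of $G$ lists the correlations of $x_j$ with the residual columns.

A \emph{monotone rule} gives feature $j$ the score $F\big(G_{jj};(|G_{sj}|)_{s\ne j}\big)$. Here $F$ is nondecreasing in every argument and symmetric in its last $d-1$ arguments, and it may depend on $d$. Algorithm \ref{alg} gives the resulting method. The class contains pivoted QR and all $\ell_p$ scores. We take $d\ge3$ and single out
\begin{equation}\label{eq:rules}
F_1=\sum_s|G_{sj}|,\qquad
F_2=\Big(\sum_sG_{sj}^2\Big)^{1/2},\qquad
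F_*=\Big(\sum_{s\ne j}G_{sj}^2+\frac{G_{jj}^2}{\ln^2d}\Big)^{1/2}.
\end{equation}
We call $F_*$ the \emph{damped rule}.

\begin{algorithm}
\caption{Greedy feature selection with score $F$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $X\in\mathbb R^{n\times d}$ and $\kappa\le d$. Set $\mathcal I=\emptyset$ and $G=X^\top X$.
\FOR{$i=0$ to $\kappa-1$}
\STATE Choose $j\notin\mathcal I$ of largest score, breaking ties by the smallest index, and add it to $\mathcal I$.
\STATE If $G_{jj}>0$, replace $G$ by $G-Ge_je_j^\top G/G_{jj}$.
\ENDFOR
\STATE \textbf{Output}: $\mathcal I$, with error $E_F(X,\kappa)=\Tr G$.
\end{algorithmic}
\end{algorithm}

GLPSL \cite[Algorithm 1]{zhou} takes features of unit length. Among the set $\Omega$ of unselected features, it maximizes
\begin{equation}\label{eq:glpsl}
\frac{F_1(j)}{\sum_{s\in\Omega}F_1(s)}+\frac{x_j^\top Sx_j}{\sum_{s\in\Omega}x_s^\top Sx_s},
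\end{equation}
where $S$ is the heat-kernel similarity matrix of the $m$-nearest-neighbor graph of the samples. We have corrected an evident index misprint in the second denominator, and we break ties as in Algorithm \ref{alg}.

\subsection{Main Results}
Let $\rho_F(d,K,\kappa)$ be the least $\rho$ such that $E_F(X,\kappa)\le\rho\,\tau_K(X)$ for every real matrix $X$ with $d$ columns and any number of rows. If there is none, put $\rho_F=\infty$. We write $\rho_1,\rho_2,\rho_*$ for the rules in \eqref{eq:rules}. We consider sequences of parameters with $K\ge1$ and
\begin{equation}\label{eq:regime}
d\to\infty,\qquad \frac{\kappa}{K\ln d}\to\infty,\qquad \frac{\kappa}{d}\to0.
\end{equation}
Define
\[
\psi(\theta)=\begin{cases}\sin^2\theta,&0<\theta\le\pi/4,\\ \theta+\frac12-\frac\pi4,&\theta>\pi/4.\end{cases}
\]

\begin{thm}[Worst-case error]\label{thm:main}
Under \eqref{eq:regime},
\[
\rho_1\sim\max\Big\{1,\frac{K^2d}{\kappa^2}\Big\},\qquad
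\rho_2\sim\max\Big\{1,\frac1{\psi(\kappa/\sqrt{Kd})}\Big\},\qquad
\rho_*\sim\max\Big\{1,\frac{Kd}{\kappa^2}\Big\},
\]
and every monotone rule satisfies $\rho_F\ge(1-o(1))\max\{1,Kd/\kappa^2\}$. All these lower bounds remain true with $\opt_K$ in place of $\tau_K$.

If $K\ge2$, the lower bounds for $F_1,F_2,F_*$ hold on matrices with unit-length columns. The one for $F_1$ then also holds for GLPSL, for any $m\ge1$.
\end{thm}

Let $T_1,T_2,T_*$ be the least $\kappa$ for which $\rho_1,\rho_2,\rho_*$, respectively, is at most $1$. These are the numbers of features with which the rules always do as well as rank-$K$ PCA.

\begin{thm}[Features needed to match PCA]\label{thm:thr}
Let $d\to\infty$ and $1\le K\le d$.
\begin{enumerate}
\item If $K=o(\sqrt d)$, then $T_1\sim K\sqrt d$. For all $K$, $T_1=\Theta(\min\{d,K\sqrt d\})$, and $\rho_1\to\infty$ whenever $\kappa=o(\min\{d,K\sqrt d\})$.
\item If $K=o(d/\ln^2d)$, then $T_2\sim(\frac12+\frac\pi4)\sqrt{Kd}$ and $T_*\sim\sqrt{Kd}$.
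\end{enumerate}
\end{thm}

No selection method can always match PCA with at most $\sqrt{Kd}-K$ features (Observation \ref{obs:any}). So $F_*$ is asymptotically optimal among all methods in the range of part 2. For fixed $K$,
\[
\frac{T_1}{T_2}\to\frac{\sqrt K}{\frac12+\frac\pi4},\qquad\text{and}\qquad 1<\tfrac12+\tfrac\pi4<\sqrt2 .
\]
By this measure, the $\ell_1$ score is preferable to the $\ell_2$ score for $K=1$ and for no larger $K$.

\section{Error Analysis of the Three Rules}\label{sec:upper}
The bounds of this section hold for finite $d$ and for any way of breaking ties. If $G$ ever vanishes, the error is zero, so we assume that it does not. Selected features have score zero. Hence each chosen feature has the largest score among all $d$ features.

Let $G_i$ be the matrix after $i$ steps and $j_i$ the next feature chosen. Put
\[
g_i=G_ie_{j_i},\qquad a_i=g_i(j_i)>0,\qquad\text{so that}\qquad G_{i+1}=G_i-g_ig_i^\top/a_i\succeq0 .
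\]
Let $P$ project onto a leading $K$-dimensional eigenspace of $X^\top X$, and define
\[
h_i=\Tr(PG_i),\qquad \eta_i=\frac{\|Pg_i\|_2^2}{a_i}=h_i-h_{i+1},\qquad
b_i=\frac{\|(I-P)g_i\|_2^2}{a_i},\qquad v_i=\eta_i+b_i-a_i .
\]
The off-diagonal part of $g_i$ has squared length $a_iv_i$. With $B=\sum_{i<\kappa}b_i$, we have $\Tr((I-P)G_\kappa)=\tau_K-B\ge0$. Therefore
\begin{equation}\label{eq:account}
E_F(X,\kappa)=\tau_K-B+h_\kappa,\qquad 0\le B\le\tau_K .
\end{equation}
We will show that $h_\kappa$ can stay large only if $B$ is large.

\subsection{Estimates for One Step}
Set
\[
(\Lambda_1,\omega_1)=\big(K\sqrt d,\ d^{-1/2}\big),\qquad
(\Lambda_*,\omega_*)=\big(\sqrt{Kd}+K\ln d,\ 1/\ln d\big).
\]

\begin{lem}\label{lem:step}
All three rules satisfy $\|g_i\|_2\le d\,a_i$. Moreover,
\begin{align}
h_i&\le\Lambda\big(\sqrt{a_iv_i}+\omega a_i\big)&&\text{for $F_1$ and $F_*$, with the corresponding $(\Lambda,\omega)$,}\label{eq:s1}\\
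h_i&\le\sqrt{Kd}\,\sqrt{a_i(b_i+\eta_i)}&&\text{for $F_2$.}\label{eq:s2}
\end{align}
\end{lem}

\begin{proof}
We drop the index $i$ and let $\lambda$ be the largest eigenvalue of $G$. Since $G\succeq gg^\top/a$, we have $\lambda\ge\|g\|_2^2/a$.

For $F_1$, $\lambda\le\|G\|_{1\to1}=\|g\|_1\le\sqrt d\|g\|_2$. For $F_2$, $\lambda\le\|G\|_F\le\sqrt d\|g\|_2$. The score $F_*$ lies between $\omega_*F_2$ and $F_2$, so for this rule $\lambda\le\sqrt d\ln d\,\|g\|_2$. In each case $\lambda\le d\|g\|_2$, which gives the first claim.

For $F_1$, $h\le K\lambda\le K\|g\|_1\le K(a+\sqrt{dav})$. For $F_2$, $h\le\sqrt K\|G\|_F\le\sqrt{Kd}\|g\|_2$.

For $F_*$, let $s\le\sqrt{av}+\omega_*a$ be the largest score. The off-diagonal part of $G$ has Frobenius norm at most $\sqrt d\,s$, and the diagonal entries are at most $s/\omega_*$. Hence $h\le\sqrt{Kd}\,s+Ks/\omega_*=\Lambda_*s$.
\end{proof}

The next lemma says that nearly every step adds almost its whole pivot $a_i$, or more, to $B$. It does not involve the spectrum of $X$.

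\begin{lem}\label{lem:exc}
Let $0<\epsilon<1$, and call step $i$ \emph{regular} if $b_i\ge(1-\epsilon)a_i$. For each of the three rules, the number of steps that are not regular is at most
\[
q=\frac{2K}{\epsilon}\ln\frac{2d^2}{\epsilon}.
\]
\end{lem}

\begin{proof}
Suppose that there are $p$ such steps. We may assume $p>K$, because $q>K$. Let $U$ be the $p\times d$ matrix with rows $g_i^\top/a_i$ for these steps.

Since $g_i(j_l)=0$ for $l<i$, the columns of $U$ indexed by the corresponding $j_i$ form a unit triangular matrix. The Cauchy--Binet formula gives $\det(UU^\top)\ge1$.

Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $UU^\top$. By Lemma \ref{lem:step}, $\sum_l\mu_l\le pd^2$. Since $UP$ has rank at most $K$,
\[
\sum_{l>K}\mu_l\le\|U(I-P)\|_F^2=\sum_{i\text{ not regular}}\frac{b_i}{a_i}\le(1-\epsilon)p .
\]
With $\alpha=\epsilon/(2d^2)$, the arithmetic--geometric mean inequality yields
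\[
\alpha^K\le\prod_{l\le K}(\alpha\mu_l)\prod_{l>K}\mu_l\le(\alpha d^2+1-\epsilon)^p\le e^{-\epsilon p/2}.
\]
Taking logarithms gives $p\le q$.
\end{proof}

\subsection{Accumulated Error}
Let $\chi(\theta)=\theta^2$ for $0<\theta\le1$, and $\chi(\theta)=2\theta-1$ for $\theta>1$.

\begin{thm}[Finite bounds]\label{thm:upper}
Let $d\ge3$, $1\le K\le d$, $0<\epsilon<1$ and $q<\kappa\le d$, with $q$ as in Lemma \ref{lem:exc}. For $F=F_1$ or $F=F_*$, with the corresponding $(\Lambda,\omega)$,
\[
\rho_F\le\max\Big\{1,\ \frac{1+2\omega}{(1-\epsilon)\,\chi\big((\kappa-q)/\Lambda\big)}\Big\}.
\]
For $F_2$,
\[
\rho_2\le\max\Big\{1,\ \frac1{\psi\big((\kappa-q)\sqrt{(1-\epsilon)/(Kd)}\big)}\Big\}.
\]
\end{thm}

\begin{proof}
By \eqref{eq:account}, an inequality $B\ge yh_\kappa$ with $y>0$ implies $E_F\le\max\{1,1/y\}\tau_K$. We may assume $h_\kappa>0$. Fix $0<\nu\le h_\kappa$. For any nonnegative nonincreasing function $f$,
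\begin{equation}\label{eq:riemann}
\sum_{i<\kappa}\eta_if(h_i)\le\int_{h_\kappa}^\infty f(x)\,dx .
\end{equation}

\emph{The rules $F_1$ and $F_*$.} Put $w_i=\nu/h_i\le1$ and $c=(1+2\omega)/(1-\epsilon)$. At a regular step, \eqref{eq:s1} gives
\begin{align*}
\frac{2\nu}{\Lambda}&\le2w_i\sqrt{a_iv_i}+2\omega a_i\le(1+2\omega)a_i+w_i^2v_i\\
&=(1+2\omega-w_i^2)a_i+w_i^2b_i+w_i^2\eta_i\le cb_i+\frac{\nu^2\eta_i}{h_i^2}.
\end{align*}
Let $\theta=(\kappa-q)/\Lambda$. We sum over the regular steps and use Lemma \ref{lem:exc} and \eqref{eq:riemann}, which gives $2\nu\theta\le cB+\nu^2/h_\kappa$. The choice $\nu=\min\{1,\theta\}h_\kappa$ yields $cB\ge\chi(\theta)h_\kappa$.

\emph{The rule $F_2$.} Now put $\Lambda=\sqrt{Kd/(1-\epsilon)}$ and $\theta=(\kappa-q)/\Lambda$. For $x\ge\nu$, define $\varphi(x)\in(0,\pi/4]$ by $\sin2\varphi(x)=\nu/x$. At a regular step, \eqref{eq:s2} gives, with $\varphi=\varphi(h_i)$,
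\[
\frac{2h_i}{\Lambda}\le2\sqrt{b_i(b_i+\eta_i)}\le b_i\cot\varphi+(b_i+\eta_i)\tan\varphi=\frac{2b_i}{\sin2\varphi}+\eta_i\tan\varphi .
\]
Multiplying by $\frac12\sin2\varphi$ gives $\nu/\Lambda\le b_i+\eta_i\sin^2\varphi(h_i)$.

The function $\varphi$ is decreasing, so \eqref{eq:riemann} applies. With $\alpha=\varphi(h_\kappa)$, the substitution $x=\nu/\sin2\varphi$ gives
\[
\int_{h_\kappa}^\infty\sin^2\varphi(x)\,dx=\nu\int_0^\alpha\Big(1-\frac12\sec^2\varphi\Big)d\varphi=\nu\Big(\alpha-\frac12\tan\alpha\Big).
\]
Summing over the regular steps, we obtain
\[
B\ge h_\kappa\sin2\alpha\,\Big(\theta-\alpha+\frac12\tan\alpha\Big).
\]
Choose $\nu$ so that $\alpha=\min\{\theta,\pi/4\}$. The right side is then $\psi(\theta)h_\kappa$.
\end{proof}

Both $\chi$ and $\psi$ are increasing, while $\chi(\theta)/\theta^2$ and $\psi(\theta)/\theta^2$ are nonincreasing. Thus multiplying the argument by $1+o(1)$ multiplies the value by $1+o(1)$. We use this fact below without comment.

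\section{Worst-Case Datasets}\label{sec:lower}
Throughout this section we assume \eqref{eq:regime} and take $d$ sufficiently large.

\subsection{Anchors and Decoys}
Put $N=\lfloor(d-5\kappa)/K\rfloor$, so that $KN\sim d$. An \emph{anchor--decoy matrix} $Y$ has the following $d$ columns, in this order.
\begin{enumerate}
\item Between $\kappa$ and $2\kappa$ \emph{decoys} $u_\alpha+\sqrt{\beta_\alpha}f_\alpha$. Here $u_\alpha\in\mathbb R^K$ and $\beta_\alpha>0$, and the $f_\alpha$ are orthonormal and orthogonal to $\mathbb R^K$.
\item $N$ copies of each basis vector $e_1,\dots,e_K$ of $\mathbb R^K$, called \emph{anchors}.
\item Zero columns. There are at least one and at most $6\kappa$ of them.
\end{enumerate}
We also require
\begin{equation}\label{eq:cond}
\|u_\alpha\|_1\le2,\qquad \sum_\alpha|u_\alpha(r)|\le\frac{4\kappa}{K}\quad(1\le r\le K),\qquad K\min_\alpha\beta_\alpha\to\infty .
\end{equation}
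Selecting one anchor in each direction shows that
\[
\opt_K(Y)\le\beta(Y):=\sum_\alpha\beta_\alpha .
\]

\begin{observation}\label{obs:gram}
Suppose that the selected columns form a set $\mathcal D$ of decoys, and put
\[
C=\Big(I+\sum_{\alpha\in\mathcal D}u_\alpha u_\alpha^\top/\beta_\alpha\Big)^{-1}.
\]
For two unselected columns with $\mathbb R^K$-components $u$ and $u'$, the entry of $G$ is $u^\top Cu'$, except that the diagonal entry of decoy $\alpha$ has the additional term $\beta_\alpha$. In particular, the error is at least $N\Tr C$.
\end{observation}

Indeed, let $U$ have columns $u_\alpha$ for $\alpha\in\mathcal D$, and let $\Delta=\mathrm{diag}(\beta_\alpha)_{\alpha\in\mathcal D}$. The Schur complement formula gives these entries with $C=I-U(U^\top U+\Delta)^{-1}U^\top$, and the Woodbury identity gives the stated form. Note that $C$ decreases in the semidefinite order as $\mathcal D$ grows.

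\subsection{Three Constructions}
\begin{thm}\label{thm:lower}
Under \eqref{eq:regime}, there are anchor--decoy matrices $Y$ for which $E_F(Y,\kappa)/\beta(Y)$ is at least $1-o(1)$ times
\begin{enumerate}
\item $Kd/\kappa^2$, simultaneously for all monotone rules $F$;
\item $K^2d/\kappa^2$, for $F=F_1$, if $K$ is constant or $K\to\infty$ through integers of the form $2^a12^b$;
\item $1/\psi(\kappa/\sqrt{Kd})$, for $F=F_2$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of part 1]
Put $J=\lceil\kappa/K\rceil$ and $\beta=\sqrt J$. List $J$ rounds of decoys, each round having $u=e_1,\dots,e_K$ in this order, all with parameter $\beta$. Conditions \eqref{eq:cond} hold.

Suppose that only decoys have been selected, $t_r$ of them in direction $r$, and put $\sigma_r=(1+t_r/\beta)^{-1}$. By Observation \ref{obs:gram}, an unselected anchor or decoy in direction $r$ has $N+J-t_r-1$ off-diagonal correlations equal to $\sigma_r$. Its other off-diagonal correlations are zero. The diagonal entry is $\sigma_r$ for an anchor and $\sigma_r+\beta$ for a decoy.

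A decoy with the least $t_r$ therefore has the largest score under every monotone rule. By induction, the decoys are selected in the listed order. Hence
\[
\frac{E_F(Y,\kappa)}{\beta(Y)}\ge\frac{KN/(1+\sqrt J)}{KJ^{3/2}}\sim\frac N{J^2}\sim\frac{Kd}{\kappa^2}.\qedhere
\]
\end{proof}

Part 2 uses decoys with $u\approx z/K$, where $z$ is a vector of signs. Such a vector has about the same $\ell_1$-norm as an anchor, but its squared length is $K$ times smaller. This accounts for the additional factor $K$. Part 3 varies the decoys so that the inequalities in the proof of Theorem \ref{thm:upper} become nearly tight. The proofs are in \ref{app:l1} and \ref{app:l2}.

\subsection{Normalization and the Locality Term}
The matrices above do not have unit-length columns. The next result, proved in \ref{app:unit}, removes this restriction.

\begin{thm}\label{thm:unit}
Assume \eqref{eq:regime} and $K\ge2$, and let $Y$ be an anchor--decoy matrix. There is a matrix $X$ with $d$ unit-length columns such that, for each rule in \eqref{eq:rules},
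\[
\frac{E_F(X,\kappa)}{\opt_K(X)}\ge(1-o(1))\frac{E_F(Y,\kappa)}{\beta(Y)} .
\]
\end{thm}

\begin{observation}\label{obs:local}
For every matrix with unit-length columns and every $m\ge1$, there is a matrix with the same Gram matrix on which GLPSL selects the same features as $F_1$, as long as the residual is nonzero.
\end{observation}

To see this, take a factor of the Gram matrix with linearly independent, and hence distinct, rows. Repeat each row $m+1$ times and divide by $\sqrt{m+1}$. The $m$ nearest neighbors of a sample are its other copies. Thus $Sx_j=mx_j$ for all $j$, and the second term of \eqref{eq:glpsl} is the same for all candidates.

The graph Laplacian annihilates every feature of this matrix. So the locality penalty in the combinatorial model of \cite{zhou} vanishes, and the lower bound applies to the objective of that model as well.

\subsection{A Bound for Every Selection Method}
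The following is the standard example of \cite{dv,bdm,gs}. We include the calculation for completeness; it does not need \eqref{eq:regime}.

\begin{observation}\label{obs:any}
For $1\le K\le d$, there is a matrix with $d$ columns on which every set of at most $\sqrt{Kd}-K$ features has error greater than $\tau_K$.
\end{observation}

Put $D=\lfloor d/K\rfloor$. For each $r\le K$ take $D$ columns $e_r+f_\alpha$, and pad with zero columns. Then $\tau_K=K(D-1)$. Selecting $t_r$ columns in direction $r$ leaves error $D-t_r-1+(D+1)/(t_r+1)$ in that direction. If $\sum_rt_r\le\kappa$, convexity shows that the total error is at least
\[
\tau_K-\kappa+\frac{K^2(D+1)}{\kappa+K}>\tau_K-\kappa+\frac{Kd}{\kappa+K}.
\]
The right side is at least $\tau_K$ when $\kappa\le\sqrt{Kd}-K$.

\subsection{Proofs of the Main Results}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:upper} with $\epsilon=\sqrt{K\ln d/\kappa}$. Then $\epsilon\to0$ and $\epsilon\ge d^{-1/2}$, so $q=O(\epsilon\kappa)=o(\kappa)$. Also $\omega_1,\omega_*\to0$ and $\Lambda_*/\kappa=\sqrt{Kd}/\kappa+o(1)$. The three upper bounds follow.

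For the lower bounds, the identity matrix has $E_F/\opt_K=(d-\kappa)/(d-K)\to1$. This gives the term $1$ in each maximum. Theorem \ref{thm:lower} gives the other term, once we remove the restriction on $K$ in its part 2.

Every subsequence has a further subsequence on which $K$ is constant or tends to infinity. In the second case, let $K'\le K$ be the largest integer of the form $2^a12^b$. Since $\ln12/\ln2$ is irrational, $K'\sim K$. We use the construction for $K'$ and the inequalities $\tau_K\le\opt_K\le\opt_{K'}$.

The statements about unit-length columns and GLPSL follow from Theorem \ref{thm:unit} and Observation \ref{obs:local}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thr}]
The three ratios are nonincreasing in $\kappa$ and nondecreasing in $K$. Note that $\chi(1)=\psi(\frac12+\frac\pi4)=1$. Fix $0<\delta<1$.

Let $\kappa$ be $1+\delta$ times one of $K\sqrt d$, $(\frac12+\frac\pi4)\sqrt{Kd}$ and $\sqrt{Kd}$, rounded up. If $\kappa\ge d$, the corresponding $T$ is trivially at most $\kappa$. Otherwise $\kappa/(K\ln d)\to\infty$; this holds for all $K$ in the first case, and under the hypothesis of part 2 in the other two. Theorem \ref{thm:upper}, with $\epsilon$ chosen as above, then bounds the ratio by $1$ for large $d$.

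With $1-\delta$ in place of $1+\delta$, the stated restrictions on $K$ imply \eqref{eq:regime}. Theorem \ref{thm:main} shows that the ratio then exceeds $1$ for large $d$. This proves the three asymptotic formulas, and also $T_1=O(\min\{d,K\sqrt d\})$ for all $K$.

Finally, let $\kappa=o(\min\{d,K\sqrt d\})$. Put $K'=\min\{K,\lfloor\sqrt d\rfloor\}$ and $\kappa'=\max\{\kappa,\lceil K'd^{1/4}\rceil\}$. These satisfy \eqref{eq:regime} and $\kappa'=o(K'\sqrt d)$. Hence $\rho_1(d,K,\kappa)\ge\rho_1(d,K',\kappa')\to\infty$. In particular, $T_1/\min\{d,K\sqrt d\}$ cannot tend to zero along any sequence.
\end{proof}

\section{Conclusions}\label{sec:concl}
For $K\ln d\ll\kappa\ll d$, we have determined the worst-case error of the $\ell_1$ and $\ell_2$ correlation rules, and the best worst-case error that any monotone symmetric score can achieve. In this range, the ratio $K^2d/\kappa^2$ of the $\ell_1$ rule can be improved to $Kd/\kappa^2$ by changing the score, and no further within this class, as long as $\kappa\le\sqrt{Kd}$. The damped $\ell_2$ rule achieves the improvement.

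These are worst-case results. They do not contradict the empirical preference reported in \cite{zhou}, and we have run no experiments. Our upper bounds do not cover a nonconstant locality score, and we make no claim about the relaxed GLoSS model of that paper. The exact ratios for $\kappa=O(K\ln d)$ remain open.

\appendix
\section{Proof of Part 2 of Theorem \ref{thm:lower}}\label{app:l1}
\emph{Sign vectors.} We choose $z_1,\dots,z_M\in\{\pm1\}^K$ with $\sum_lz_lz_l^\top=MI$. For $\mathcal A\subseteq\{1,\dots,M\}$, write $Q_{\mathcal A}=M^{-1}\sum_{l\in\mathcal A}z_lz_l^\top$. There are two cases.

(a) Suppose that $K=2^a12^b\to\infty$. Let $M=K$. Take the rows, in lexicographic order, of a Kronecker product of $a$ Hadamard matrices of order $2$ and $b$ of order $12$ \cite{paley}. Put $L=4\log_2K$. We claim that $\|Q_{\mathcal A}\|_{1\to1}\le L$ for every proper initial segment $\mathcal A$. The argument is the classical one for Walsh partial sums \cite{fine}.

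Such a segment is a disjoint union of at most $a+b$ boxes. In each box, the leading digits are fixed, one digit ranges over a subset, and the later digits are free. The matrix $Q$ of a box is a Kronecker product of three kinds of factors: projectors onto sign vectors, one orthogonal projector of order at most $12$, and identity matrices. Their $1\to1$ norms are $1$, at most $\sqrt{12}$, and $1$, respectively. The claim follows.

(b) Suppose that $K$ is constant. Let $M$ be the power of two with $K\le M<2K$. Take the rows of the Sylvester--Hadamard matrix of order $M$, restricted to their first $K$ coordinates. With $L=K$, we have $\|Q_{\mathcal A}\|_{1\to1}\le L$ for every $\mathcal A$. The rows of the Sylvester matrix form a group under entrywise multiplication. Hence $\sum_{l'}|z_{l'}^\top z_l|$ does not depend on $l$.

\emph{The decoys.} In both cases, put
\[
J=\lceil\kappa/M\rceil,\quad \gamma=(JL)^{-1/2},\quad \xi=2\gamma L,\quad
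c=\Big(1+\frac{2JM}{KN}\Big)\frac{1+\xi}{1-\xi},\quad \beta=\frac{Mc^2}{K^2\gamma}.
\]
By \eqref{eq:regime}, $J/L\to\infty$ and $JM\sim\kappa$. Therefore $\gamma\to0$, $\xi\to0$, $J\gamma\to\infty$ and $c\to1$.

List $J$ rounds of decoys. Each round has $u_l=cz_l/K$ for $l=1,\dots,M$, all with parameter $\beta$. We call $l$ the type of the decoy. Conditions \eqref{eq:cond} hold, and $u_lu_l^\top/\beta=\gamma z_lz_l^\top/M$.

We prove by induction that, while decoys remain, the run has the following form. Only decoys have been selected. For some $j<J$ and some proper subset $\mathcal A$, type $l$ has been selected $t_l=j+1$ times if $l\in\mathcal A$, and $t_l=j$ times otherwise. In case (a), $\mathcal A$ is an initial segment.

In such a state, put $\sigma=(1+j\gamma)^{-1}$. Then $C^{-1}=\sigma^{-1}I+\gamma Q_{\mathcal A}$, and the Neumann series gives
\begin{equation}\label{eq:neu}
\|C-\sigma I\|_{1\to1}\le2\sigma^2\gamma L\le\sigma\xi .
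\end{equation}

\emph{No anchor is selected.} Since $\|u_l\|_\infty\le2/K$, an anchor $e_r$ has score at most
\[
\Big(N+\frac{2JM}{K}\Big)\|Ce_r\|_1\le\Big(N+\frac{2JM}{K}\Big)\sigma(1+\xi)=Nc\sigma(1-\xi).
\]
An unselected decoy of type $l$ has score
\begin{equation}\label{eq:score}
s_l=\frac{Nc}{K}\|Cz_l\|_1+\beta+\frac{c^2}{K^2}\sum_{l'}(J-t_{l'})\,|z_{l'}^\top Cz_l| .
\end{equation}
By \eqref{eq:neu}, $s_l>Nc\sigma(1-\xi)$. So the next column selected is a decoy.

\emph{The next type in case (a).} The $z_l$ are orthogonal, so $Cz_l=z_l/(1+t_l\gamma)$ and
\[
s_l=\beta+\frac{Nc+(J-t_l)c^2/K}{1+t_l\gamma}.
\]
This depends only on $t_l$ and is strictly decreasing in it. Hence the first unselected decoy in the list is selected, and the induction continues.

\emph{The next type in case (b).} Implied constants may now depend on $K$. Since $C$ is symmetric, \eqref{eq:neu} also bounds the operator norm on $\ell_\infty$. So $Cz_l$ has the signs of $z_l$, and $\|Cz_l\|_1=z_l^\top Cz_l$.

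For $l\in\mathcal A$ we have $Q_{\mathcal A}\succeq z_lz_l^\top/M$. For $l\notin\mathcal A$ we have $Q_{\mathcal A}\preceq I-z_lz_l^\top/M$. Consequently,
\[
z_l^\top Cz_l\le\frac{K}{\sigma^{-1}+\gamma K/M}\quad(l\in\mathcal A),\qquad
z_l^\top Cz_l\ge\frac{K}{\sigma^{-1}+\gamma(1-K/M)}\quad(l\notin\mathcal A).
\]
Because $K/M>1/2$ is constant, the first term of \eqref{eq:score} favors every $l\notin\mathcal A$ over every $l\in\mathcal A$ by $\Omega(N\gamma\sigma^2)$.

By \eqref{eq:neu}, the sum in \eqref{eq:score} equals
\[
(J-j)\sigma\sum_{l'}|z_{l'}^\top z_l|+O(\sigma+J\gamma\sigma^2).
\]
Its main term does not depend on $l$. Since $\sigma=\sigma^2(1+j\gamma)$ and $J\gamma\to\infty$, the remainder is $O(J\gamma\sigma^2)$. This is $o(N\gamma\sigma^2)$, uniformly in $j$ and $\mathcal A$. Hence a type outside $\mathcal A$ is selected, and the induction continues.

\emph{The error.} There are $JM\ge\kappa$ decoys, so the first $\kappa$ selections are all decoys. Thus $C\succeq(1+J\gamma)^{-1}I$ at the end, and
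\[
\frac{E_{F_1}(Y,\kappa)}{\beta(Y)}\ge\frac{KN}{(1+J\gamma)\,JM\beta}
=\frac{KN\cdot K^2\gamma}{(1+J\gamma)\,JM^2c^2}\sim\frac{K^2d}{\kappa^2}.\tag*{\qed}
\]

\section{Proof of Part 3 of Theorem \ref{thm:lower}}\label{app:l2}
Put $D=d/K$ and $J=\lceil\kappa/K\rceil$, so that $N+J<D$. For real $t\ge0$, define
\[
\varphi_t=\min\Big\{\frac\pi4,\frac{t+\sqrt J}{\sqrt D}\Big\},\qquad A=\frac1{\sin2\varphi_0},\qquad
c_t=\sqrt{1-\tan^2\varphi_t},\qquad \beta_t=\frac{\sqrt D}{2A\cos^2\varphi_t}.
\]
For each $r\le K$ and each integer $0\le t<J$, take a decoy with $u=c_te_r$ and parameter $\beta_t$. We have
\begin{equation}\label{eq:big}
\sqrt D\sin2\varphi_t\ge\min\{\sqrt D,\sqrt J\}\to\infty .
\end{equation}
In particular, $\beta_t\ge\frac12\sqrt D\sin2\varphi_0\to\infty$, and \eqref{eq:cond} holds.

For integers $0\le t\le J$, let $p_t=1+\sum_{s<t}c_s^2/\beta_s$. The function
\[
\frac{c_t^2}{\beta_t}=\frac{2A}{\sqrt D}\cos2\varphi_t=\frac{d}{dt}\big(A\sin2\varphi_t\big)
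\]
is nonnegative and nonincreasing. Comparing the sum with the integral gives
\begin{equation}\label{eq:p}
A\sin2\varphi_t\le p_t\le A\big(\sin2\varphi_t+2/\sqrt D\big).
\end{equation}

\emph{No anchor is selected.} Suppose that only decoys have been selected, so that $C$ is diagonal. Fix a direction $r$. Put $\sigma=C_{rr}$ and $w=N+\sum c_s^2<D$, where the sum runs over the unselected decoys in this direction. By Observation \ref{obs:gram}, an anchor $e_r$ has squared score $\sigma^2w$. An unselected decoy with index $t$ has squared score
\[
(c_t^2\sigma+\beta_t)^2+c_t^2\sigma^2(w-c_t^2)\ge c_t^2\sigma^2w+\beta_t^2 .
\]

Let $t$ be the least unselected index in this direction, if there is one. All earlier decoys in this direction have been selected, so $\sigma\le1/p_t$. By \eqref{eq:p},
\[
(1-c_t^2)\sigma^2w<\frac{D\tan^2\varphi_t}{A^2\sin^22\varphi_t}=\beta_t^2 .
\]
Hence this decoy has a larger score than the anchors in its direction.

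A direction with no decoy left has the least possible values $\sigma=1/p_J$ and $w=N$. Its anchors therefore score no higher than those of any other direction. It follows that a decoy is selected whenever one remains.

\emph{The error.} There are $KJ\ge\kappa$ decoys, so $E_{F_2}(Y,\kappa)\ge KN/p_J$. Put $\theta=(J+\sqrt J)/\sqrt D$, so that $\theta\sim\kappa/\sqrt{Kd}$. Since $\sec^2\varphi_t$ is nondecreasing in $t$,
\[
\beta(Y)=\frac{K\sqrt D}{2A}\sum_{t<J}\sec^2\varphi_t
\le\frac{KD}{2A}\int_0^\theta\sec^2\!\big(\min\{x,\pi/4\}\big)\,dx
=\frac{KD\,\psi(\theta)}{A\sin2\varphi_J}.
\]
With \eqref{eq:big} and \eqref{eq:p}, this gives
\[
\frac{E_{F_2}(Y,\kappa)}{\beta(Y)}\ge\frac ND\cdot\frac{\sin2\varphi_J}{\sin2\varphi_J+2/\sqrt D}\cdot\frac1{\psi(\theta)}
\sim\frac1{\psi(\kappa/\sqrt{Kd})}.\tag*{\qed}
\]

\section{Proof of Theorem \ref{thm:unit}}\label{app:unit}
Let $y_1,\dots,y_d$ be the columns of $Y$, and let $e_0$ be a unit vector orthogonal to all of them. For small $\delta>0$, define the unit vectors
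\[
x_j=\sqrt{1-\delta^2\|y_j\|_2^2}\;e_0+\delta y_j .
\]
We choose $\delta$ after $Y$, so the constants in $O(\delta^2)$ and $O(\delta^4)$ may depend on $Y$.

\emph{The first selection.} We have $x_j^\top x_s=1-\frac12\delta^2\|y_j-y_s\|_2^2+O(\delta^4)$. Put $\Delta_j=\sum_s\|y_j-y_s\|_2^2$. Up to $O(\delta^4)$, the initial values of $F_1$, $F_2^2$ and $F_*^2$ at feature $j$ are
\[
d-\tfrac12\delta^2\Delta_j,\qquad d-\delta^2\Delta_j,\qquad d-1+\omega_*^2-\delta^2\Delta_j .
\]
With $\bar y=\sum_sy_s$,
\[
\Delta_j-\sum_s\|y_s\|_2^2=d\|y_j\|_2^2-2y_j^\top\bar y .
\]
This is zero for a zero column. We check that it is positive for every other column.

By \eqref{eq:cond}, $|\bar y(r)|\le N+4\kappa/K<d/K$ for $1\le r\le K$. For an anchor, the expression therefore exceeds $d-2d/K\ge0$. For decoy $\alpha$, it is at least $(d-2)\beta_\alpha-4d/K$, which is positive because $K\beta_\alpha\to\infty$.

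Hence, for small $\delta$, each of the three rules first selects a column equal to $e_0$. The residual is then exactly $\delta Y$. The scores are homogeneous, so the rest of the run repeats the run on $Y$ as long as the residual is nonzero. Thus
\[
E_F(X,\kappa)=\delta^2E_F(Y,\kappa-1)\ge\delta^2E_F(Y,\kappa).
\]

\emph{The best $K$ features.} Let $x^{(r)}$ be a column of $X$ that comes from the anchor $e_r$. Write any column of $Y$ as $y_j=u+\sqrt\beta f$, with $\beta=0$ for anchors and zero columns. Put
\[
w=u+\frac{1-\mathbf 1^\top u}{K}\,\mathbf 1\in\mathbb R^K .
\]
Since $\mathbf 1^\top w=1$,
\[
x_j-\sum_rw(r)\,x^{(r)}=\delta(y_j-w)+O(\delta^2)e_0,\qquad
\|y_j-w\|_2^2=\beta+\frac{(1-\mathbf 1^\top u)^2}{K}.
\]
The last fraction is $0$ for an anchor, $1/K$ for a zero column, and at most $9/K$ for a decoy. There are at most $6\kappa$ zero columns and at most $2\kappa$ decoys. For small enough $\delta$, we therefore have
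\[
\opt_K(X)\le\delta^2\big(\beta(Y)+25\kappa/K\big).
\]
Finally, $\beta(Y)\ge\kappa\min_\alpha\beta_\alpha$, so $\kappa/K=o(\beta(Y))$ by \eqref{eq:cond}. Dividing the two estimates proves the theorem. \qed

\end{document}
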